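\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Eb}{\overline{\mathbb E}}
\newcommand{\Id}{\mathbf I}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\head}[1]{\par\smallskip\noindent\textbf{#1}:}

\title{Which Codes Are Minimax for Distributed Estimation of a Joint PMF?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several terminals observe different components of the same i.i.d.\ discrete samples. Each sends one rate-limited message to a fusion center that has no observations of its own. For binary symmetric sources, El Gamal and Lai showed that K\"orner-Marton codes reach the centralized variance when the rates exceed the conditional entropy. We ask what can be guaranteed when the rates are fixed and the parameter is arbitrary. For these sources we find the asymptotic minimax mean squared error at every rate pair. It is attained by time sharing between Han-Amari quantizers. For equal rates, we show that one minimax code is at least as good as every other at all parameter values simultaneously, and we give its variance in closed form. Again for equal rates, we find the exact worst-case price of centralized performance at a given parameter value in $[0.005,0.995]$. Finally, for any number of terminals, any finite alphabets and any positive rates, we give a single-letter formula for the asymptotic minimax risk of estimating an unrestricted joint PMF under squared Euclidean loss, with shared randomness allowed.
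\end{abstract}

\section{Introduction}\label{sec:intro}
The data for a statistical task can be divided among terminals by samples or by variables. When they are divided by variables, no terminal can see how its own variable depends on the others. Everything that is learned about this dependence has to be learned by combining compressed records.

The standard model is due to Berger \cite{berger} and Zhang and Berger \cite{zb}; see \cite{survey} for a survey. Two terminals observe $X^n$ and $Y^n$, drawn from a joint probability mass function (PMF) $P_\theta$. Each sends one message to a fusion center, which estimates $\theta$. Estimators based on quantized observations were constructed in \cite{zb} and by Han and Amari \cite{ha}. El Gamal and Lai \cite{el,el2} observed that, for binary symmetric sources, the linear codes of K\"orner and Marton \cite{km} deliver a sufficient statistic when both rates exceed $H_\theta(X|Y)$. Centralized performance is therefore possible outside the Slepian-Wolf region.

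The rate condition in this result involves $\theta$, about which neither encoder has any information. What, then, is the best accuracy that a code of given rates can guarantee? And how much of that guarantee must be given up to obtain the K\"orner-Marton gain? Both questions require a sharp converse for two rate-limited encoders; the optimal compression of the binary source is the subject of \cite{amari}. The available converses concern other regimes. Ahlswede and Burnashev \cite{ab} gave a multi-letter minimax bound for an estimator that sees one source in full. Hadar, Liu, Polyanskiy and Shayevitz \cite{hlps} found the minimax constant when samples are unlimited and one of the terminals is the estimator. With a fusion center, Chen, Watanabe and Yu \cite{cwy} found the largest Fisher information for one bit per terminal, and Rahmani, Yassaee and Aref \cite{rya} found the risk of covariance estimation up to logarithmic factors. The closest work in method is that of Ordentlich and Polyanskiy \cite{op}, who determined the distortion of the inner product of two independent, separately quantized Gaussian vectors. The trace of a product of two covariance matrices and the need for time sharing both appear there. Their tight eigenvalue bound comes from differential entropy and is not available for discrete sources.

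In this paper, we obtain the following exact results, all asymptotic in the number of samples.
\begin{itemize}
\item For binary symmetric sources, we find the minimax variance at every rate pair (Theorem~\ref{thm:minimax}).
\item For these sources and equal rates $R<1$, we find the least variance of a minimax code at \emph{every} $\theta$ (Theorem~\ref{thm:curve}). A single code attains the whole curve. It is the Han-Amari code when $R\ge R^*\approx0.957$, and that code applied to a fraction of the samples otherwise.
\item In the same setting, centralized performance at $\theta_0\in[0.005,0.995]$ raises the best worst-case variance to exactly $(1-H)/(4(R-H))$, where $H=H_{\theta_0}(X|Y)<R$. The El Gamal-Lai code, supplemented by uncompressed samples, attains this value (Theorem~\ref{thm:price}).
\item For any number of terminals with finite alphabets and shared randomness, we find the minimax squared Euclidean risk of estimating an unrestricted joint PMF (Theorem~\ref{thm:general}).
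\end{itemize}
Two ideas drive the converses. First, a message must pay the rate-distortion cost of each \emph{eigenvalue} of its error covariance, although a discrete source has no rotational symmetry. Second, for dependent binary sources the Fisher information is bounded by three orthogonal contributions, each of which can be controlled one encoder at a time.

Section~\ref{sec:formulation} gives the definitions. Section~\ref{sec:binary} treats binary symmetric sources, and Section~\ref{sec:general} treats general PMFs. Section~\ref{sec:numerical} evaluates the formulas, and Section~\ref{sec:conclusion} states what remains open.

\section{Problem Formulation}\label{sec:formulation}
Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d.\ on $\{\pm1\}^2$ with
\[
P_\theta(x,y)=\frac{1+\rho xy}{4},\qquad \rho=2\theta-1,\qquad \theta\in(0,1).
\]
This is the source of \cite{el}, with $\theta=\Pr(X=Y)$. A \emph{code} consists, for each $n$, of encoders $g_1,g_2$ and an estimator $\hat\theta=\psi(g_1(X^n),g_2(Y^n))$. All three maps may depend on a shared seed $Q$ that is independent of the observations. The code has rates $(R_1,R_2)$ if $\limsup_n n^{-1}\log\|g_j\|\le R_j$, where $\|g_j\|$ is the number of messages. Logarithms are to base $2$, and $h$ is the binary entropy function.

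We measure performance by the local and worst-case variance indices
\begin{align*}
V(\theta)&=\lim_{c\to\infty}\limsup_{n\to\infty}\sup_{|\theta'-\theta|\le c/\sqrt n} n\E_{\theta'}(\hat\theta-\theta')^2,\\
\bar V&=\limsup_{n\to\infty}\sup_{\theta} n\E_{\theta}(\hat\theta-\theta)^2 .
\end{align*}
The local supremum excludes superefficiency, so no unbiasedness assumption is needed. The centralized value of $V(\theta)$ is $\theta(1-\theta)$. A code is \emph{minimax} if it minimizes $\bar V$ at its rates.

For $\kappa\in[0,1]$ define
\begin{equation}\label{eq:r}
r(\kappa)=1-h\Big(\frac{1-\sqrt\kappa}{2}\Big)=\frac1{\ln2}\sum_{k\ge1}\frac{\kappa^k}{2k(2k-1)}.
\end{equation}
A $\pm1$ variable with mean $\mu$ has entropy $1-r(\mu^2)$. Let
\begin{equation}\label{eq:Gamma}
\Gamma(R_1,R_2)=\max\big\{\E[\kappa_1\kappa_2]:\ \E r(\kappa_1)\le R_1,\ \E r(\kappa_2)\le R_2\big\},
\end{equation}
where the maximum is over random pairs in $[0,1]^2$. By compactness and Carath\'eodory's theorem, a law with finite support attains it.

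We use three published inequalities.
\begin{itemize}
\item \emph{van Trees} \cite{gl}: Let a scalar parameter $t$ have prior density $\delta^{-1}\cos^2(\pi(t-t_0)/2\delta)$ on $[t_0-\delta,t_0+\delta]$. Then every estimator has Bayes mean squared error at least $(\E J(t)+\pi^2/\delta^2)^{-1}$, where $J$ is the Fisher information. The regularity conditions hold here because, given $Q$, message probabilities are polynomials in the parameter.
\item \emph{Weyl} \cite{weyl}: For an invertible matrix, the logarithms of the moduli of the eigenvalues are majorized by the logarithms of the singular values.
\item \emph{Marton} \cite{marton}: A law $P$ and a product law $P'$ on $\{\pm1\}^n$ have a coupling with expected Hamming distance at most $\sqrt{nD(P\|P')/2}$, with $D$ in nats.
\end{itemize}
Let $J_n(\rho)$ be the Fisher information about $\rho$ in the seed and the two messages. For every $\theta$ there is a sequence $\rho_n\to2\theta-1$ such that
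\begin{equation}\label{eq:vt}
\liminf_{n\to\infty}\frac{J_n(\rho_n)}{n}\ge\frac1{4V(\theta)}.
\end{equation}
To see this, let $\rho_n$ maximize $J_n$ within distance $n^{-1/4}$ of $2\theta-1$, apply the van Trees inequality with $\delta=2c/\sqrt n$, and let $c\to\infty$.

For random variables $u_1,\dots,u_n$ we write $\Eb[u]=n^{-1}\sum_i\E u_i$. Their \emph{average law} is the uniform mixture of their laws. The identity matrix is $\Id$.

\section{Binary Symmetric Case}\label{sec:binary}
Step 1 describes the code. Steps 2 and 3 bound the rate and the Fisher information of an arbitrary code, which gives the minimax variance. Steps 4 and 5 use the same bounds at $\theta\ne1/2$.

\subsection{Step 1: Quantization and Estimation}
We use a standard form of random covering. Let $\mathcal T$ be a subset of a finite abelian group $\mathcal G$, and let the seed contain a list of independent uniform elements of $\mathcal G$. A terminal holding $x$ sends the index of the first entry $u$ in the translate of $\mathcal T$ by $x$. The difference between $u$ and $x$ is uniform on $\mathcal T$ and independent of the observations. The index exceeds $\lceil n|\mathcal G|/|\mathcal T|\rceil$ with probability at most $e^{-n}$. In that case the fusion center outputs a constant, which has a negligible effect on the risk. The cost is $\log(|\mathcal G|/|\mathcal T|)+O(\log n)$ bits.

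Take a block of $m=\Theta(n)$ samples and $\kappa_1,\kappa_2\in(0,1]$. Terminal $j$ uses the multiplicative group $\{\pm1\}^m$ and the set $\mathcal T_j$ of words with average $b_j$, where $b_j\to\sqrt{\kappa_j}$. The two lists are independent. Terminal $j$ sends $mr(\kappa_j)+o(n)$ bits, and the fusion center obtains $U_i=X_iN_{1i}$ and $U_i'=Y_iN_{2i}$, with $N_j$ uniform on $\mathcal T_j$. The estimator
\[
\hat\rho=\frac1{mb_1b_2}\sum_{i=1}^m U_iU_i'
\]
is unbiased. Since $\E[N_{ji}N_{ji'}]=(mb_j^2-1)/(m-1)$ for $i\ne i'$, expanding the square gives
\begin{equation}\label{eq:HA}
m\operatorname{Var}\hat\rho\to\frac{1-\rho^2(\kappa_1+\kappa_2-\kappa_1\kappa_2)}{\kappa_1\kappa_2},
\end{equation}
uniformly in $\rho$. With $m=n$ and $\hat\theta=(1+\hat\rho)/2$, this is the variance in Example 3 of \cite{ha}.

\subsection{Step 2: The Cost of an Eigenvalue}
Call a continuous function $\phi$ on $[0,1]$ \emph{admissible} if it is nondecreasing and convex, is differentiable on $(0,1)$, and $(1-\kappa)\phi'(\kappa)$ is nonincreasing. The last condition says that $t\mapsto\phi(1-e^t)$ is concave for $t\le0$. From \eqref{eq:r},
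\[
(1-\kappa)r'(\kappa)=\frac1{2\ln2}\Big(1-\sum_{k\ge1}\frac{2\kappa^k}{4k^2-1}\Big).
\]
Hence $r$ is admissible with room to spare:
\begin{equation}\label{eq:strict}
r'\ge\frac1{2\ln2},\qquad r''\ge\frac1{6\ln2},\qquad \big((1-\kappa)r'\big)'\le-\frac1{3\ln2}.
\end{equation}

\begin{lemma}\label{lem:spectral}
Let $X_1,\dots,X_n$ be random unit vectors in a Euclidean space, and let $T$ be any random variable. Put
\[
e_i=X_i-\E[X_i|T],\qquad \Sigma_{ik}=\E\langle e_i,e_k\rangle,\qquad \pi_i=\E[X_i|T,X^{i-1}].
\]
Suppose $\Sigma\preceq\Id$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\Id-\Sigma$. Then every admissible $\phi$ satisfies
\[
\sum_i\E\phi(\|\pi_i\|^2)\ge\sum_i\phi(\lambda_i).
\]
\end{lemma}

\begin{proof}
Fix $\epsilon\in(0,1)$. Write $\Sigma_\epsilon=(1-\epsilon)\Sigma+\epsilon\Id=CC^\top$ with $C$ lower triangular, and set $d_i=C_{ii}^2\in(0,1]$. Then $d_i$ is the minimum of $c^\top\Sigma_\epsilon c$ over vectors with $c_i=1$ and $c_k=0$ for $k>i$. For such $c$, the sum $\sum_kc_ke_k$ equals $X_i$ minus a function of $(T,X^{i-1})$. As $\Sigma_\epsilon\succeq\Sigma$,
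\[
d_i\ge\E\|X_i-\pi_i\|^2=1-\E\|\pi_i\|^2 .
\]
Convexity and monotonicity give $\E\phi(\|\pi_i\|^2)\ge\phi(1-d_i)$.

The eigenvalues of $C$ are the $C_{ii}$, and its squared singular values are $1-(1-\epsilon)\lambda_i$. By Weyl's inequality, $(\ln d_i)_i$ is majorized by $(\ln(1-(1-\epsilon)\lambda_i))_i$. Concavity of $\phi(1-e^t)$ now gives
\[
\sum_i\phi(1-d_i)\ge\sum_i\phi((1-\epsilon)\lambda_i).
\]
Let $\epsilon\to0$.
\end{proof}

We apply the lemma in the presence of a noisy copy of the source. A \emph{description} of $X^n$ is a random variable $T$ that contains $Q$ and is generated from $(Q,X^n)$, possibly with private noise. The law of $(T,X^n)$ does not depend on $\theta$. For $a\in[0,1)$, an \emph{$a$-copy} of $X^n$ is $W_i=X_iN_i$, where the $N_i$ are i.i.d.\ signs with mean $a$, independent of $(T,X^n)$. Put $G=(Q,W^n)$ and
\[
\xi=\E[X^n|T,W^n]-aW^n,\qquad K=\E[\xi\xi^\top|G],\qquad \beta_i=\E[X_i|T,X^{i-1},W_{i+1}^n].
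\]
Given $G$, the vector $X^n$ has mean $aW^n$ and covariance $(1-a^2)\Id$. Thus $\E[\xi|G]=0$, and the error covariance of $\E[X^n|T,W^n]$ given $G$ is $\Sigma=(1-a^2)\Id-K$.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Id-\Sigma=K+a^2\Id$, and let $\pi_i=\E[X_i|T,W^n,X^{i-1}]$. When $T$ consists of $Q$ and the output of an encoder $g$, Lemma~\ref{lem:spectral}, applied conditionally on $G$, and the chain rule give
\begin{equation}\label{eq:rate}
\Eb[r(\lambda)]\le\Eb[r(\pi^2)]=\frac1nI(X^n;T,W^n)\le\frac1n\log\|g\|+r(a^2).
\end{equation}
We also define
\[
F(a)=\frac1n\E\tr K^2,\qquad B(a)=\Eb[\beta^2].
\]
The same definitions apply to descriptions of $Y^n$. An index $1$ or $2$ identifies the terminal.

\subsection{Step 3: The Minimax Variance}
\begin{lemma}\label{lem:fisher}
Let $T_1,T_2$ be descriptions of $X^n,Y^n$ with independent private noises, and let $J$ be their Fisher information at $\rho$. Put $t=|\rho|$ and $a=\sqrt t$. Then
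\begin{align}
\frac Jn&\le\frac{B_j(t)}{1-t^2},\qquad j=1,2,\label{eq:J1}\\
\frac Jn&\le\frac{\Eb[\lambda^{(1)}\lambda^{(2)}]}{(1-t)^4},\label{eq:J2}
\end{align}
where the eigenvalues are those for suitably coupled $a$-copies. If $t>0$ and $w_0+2w_1=1$, then also
\begin{equation}\label{eq:J3}
\frac Jn\le w_0^2\,\frac{F_1(a)+F_2(a)}{2(1-t)^4}+w_1^2\,\frac{B_1(a)+B_2(a)}{t(1-t)}.
\end{equation}
\end{lemma}

\begin{proof}
Replacing $Y^n$ by $-Y^n$ does not change $F_2$, $B_2$ or the law of $\lambda^{(2)}$, so assume $\rho=t$. The centralized score is $S=\sum_i(X_iY_i-t)/(1-t^2)$, and $J=\E(\E[S|T_1,T_2])^2$.

\head{One Terminal} We first show that, for any description and any $a\in[0,1)$,
\begin{equation}\label{eq:one}
\E\langle W^n,\xi\rangle^2\le n(1-a^2)B(a).
\end{equation}
The conditioning in $\beta_i$ is the one used in two-way source coding \cite{kaspi}. Given $(T,X^{i-1},W^n)$, the probability that $X_i=x$ is proportional to $(1+\beta_ix)(1+axW_i)$. The product $(W_i-ax)(1+axW_i)=(1-a^2)W_i$ does not depend on $x$. Therefore
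\[
\E[(X_i-\beta_i)(W_i-aX_i)\,|\,T,X^{i-1},W^n]=0.
\]
Since $X_i(W_i-aX_i)=W_i(X_i-aW_i)$, it follows that
\[
\langle W^n,\xi\rangle=\E\Big[\sum_i\beta_i(W_i-aX_i)\,\Big|\,T,W^n\Big].
\]
Given $(T,X^n,W_{i+1}^n)$, the $i$th summand has mean zero and variance $(1-a^2)\beta_i^2$, and all later summands are known. The summands are thus orthogonal, and Jensen's inequality proves \eqref{eq:one}.

Now $Y^n$ is a $t$-copy of $X^n$. For this copy, $\E[S|T_1,T_2,Y^n]=\langle Y^n,\xi\rangle/(1-t^2)$. Hence \eqref{eq:one} gives \eqref{eq:J1} for $j=1$, and $j=2$ is symmetric.

\head{Two Terminals} Use Wyner's representation \cite{wyner}: $W^n$ is uniform, and $X^n,Y^n$ are obtained by multiplying it by independent signs of mean $a=\sqrt t$. Then $W^n$ is an $a$-copy of both sources. For one sample define
\[
s_0=\frac{(X-aW)(Y-aW)}{(1-t)^2},\qquad s_1=\frac{W(X-aW)}{a(1-t)},\qquad s_2=\frac{W(Y-aW)}{a(1-t)}.
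\]
The inner products of each $s_k$ with $1,X,Y,XY$ are $0,0,0,1$. The single-sample score has the same inner products, so it equals $\E[s_k|X,Y]$. We may therefore replace $S$, in the formula for $J$, by the sum of $w_0s_0+w_1s_1+w_1s_2$ over the samples.

Given $G$, the pairs $(X^n,T_1)$ and $(Y^n,T_2)$ are independent. Adding $G$ to the conditioning yields
\[
J\le\E\Big(w_0\frac{\langle\xi_1,\xi_2\rangle}{(1-t)^2}+w_1\frac{\langle W^n,\xi_1\rangle+\langle W^n,\xi_2\rangle}{a(1-t)}\Big)^2 .
\]
The vectors $\xi_1,\xi_2$ are independent and centered given $G$. So the three inner products are orthogonal, and $\E\langle\xi_1,\xi_2\rangle^2=\E\tr K_1K_2$. Inequality \eqref{eq:J3} follows from \eqref{eq:one} and $2\tr K_1K_2\le\tr K_1^2+\tr K_2^2$.

For \eqref{eq:J2}, use $s_0$ alone, which is also possible at $t=0$. Von Neumann's trace inequality gives $\tr K_1K_2\le\sum_i\lambda_i^{(1)}\lambda_i^{(2)}$.
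\end{proof}

\begin{theorem}\label{thm:minimax}
Let $R_1,R_2>0$. Every code of rates $(R_1,R_2)$ satisfies
\[
\bar V\ge V(1/2)\ge\frac1{4\Gamma(R_1,R_2)},
\]
and some code attains equality throughout.
\end{theorem}

\begin{proof}
Take $\rho_n\to0$ from \eqref{eq:vt} at $\theta=1/2$, and put $a_n=\sqrt{|\rho_n|}$. By \eqref{eq:rate} and \eqref{eq:J2}, the eigenvalues for the $a_n$-copies satisfy
\begin{equation}\label{eq:limit}
\limsup_n\Eb[r(\lambda^{(j)})]\le R_j,\qquad \liminf_n\Eb[\lambda^{(1)}\lambda^{(2)}]\ge\frac1{4V(1/2)}.
\end{equation}
Every weak limit point of the average law of $(\lambda_i^{(1)},\lambda_i^{(2)})$ is thus feasible in \eqref{eq:Gamma}. This proves the converse.

For achievability, take a finitely supported maximizer of \eqref{eq:Gamma}. Give each atom a block whose share of the samples is the probability of the atom. Discard the blocks with $\kappa_1\kappa_2=0$, and run Step 1 on the others. Average the estimates with weights proportional to $m\kappa_1\kappa_2$. By \eqref{eq:HA}, the resulting estimate of $\rho$ has mean squared error at most $(1+o(1))/(n\Gamma)$, uniformly in $\rho$.
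\end{proof}

We now solve \eqref{eq:Gamma} for $R_1=R_2=R\in(0,1)$. By \eqref{eq:r}, the function $r(\kappa)/\kappa^2$ is strictly convex, is infinite at $0$, and has infinite slope at $1$. Let $\kappa^*\in(0,1)$ be its minimizer and $R^*=r(\kappa^*)$. Numerically, $\kappa^*\approx0.9813$ and $R^*\approx0.9569$. Define
\[
(\alpha_R,\kappa_R)=\begin{cases}(R/R^*,\ \kappa^*),&R\le R^*,\\ (1,\ r^{-1}(R)),&R>R^*,\end{cases}
\]
and let $\nu_R$ put mass $\alpha_R$ at $\kappa_R$ and mass $1-\alpha_R$ at $0$.

We claim that $\nu_R$ is the \emph{only} law that maximizes $\E\kappa^2$ subject to $\E r(\kappa)\le R$. Put $f(u)=r(\sqrt u)$ and $u^*=(\kappa^*)^2$. The tangent to $f$ at $u^*$ passes through the origin and lies below $f$, so $f''(u^*)\ge0$. By \eqref{eq:r}, $u^{3/2}f''(u)$ is strictly increasing, so $f$ is strictly convex on $[u^*,1]$. The convex envelope $\check f$ therefore follows this tangent on $[0,u^*]$, and meets $f$ exactly on $\{0\}\cup[u^*,1]$. Equality in $\check f(\E\kappa^2)\le\E f(\kappa^2)\le R$ then holds for $\nu_R$ alone. Since $2\kappa_1\kappa_2\le\kappa_1^2+\kappa_2^2$, we conclude that
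\[
\Gamma(R,R)=\alpha_R\kappa_R^2,
\]
and that both marginals of every maximizer in \eqref{eq:Gamma} equal $\nu_R$.

\subsection{Step 4: The Variance at Every Parameter Value}
Theorem~\ref{thm:minimax} is decided at $\theta=1/2$. It leaves open whether a minimax code could exploit the dependence at other values of $\theta$, as K\"orner-Marton codes do. The next theorem gives the exact limit. Define
\[
V_R(\theta)=\frac{1-(2\theta-1)^2(2\kappa_R-\kappa_R^2)}{4\alpha_R\kappa_R^2}.
\]

\begin{theorem}\label{thm:curve}
Let $R_1=R_2=R\in(0,1)$. Some minimax code has $V(\theta)=V_R(\theta)$ for all $\theta\in(0,1)$. Every code with $V(1/2)\le V_R(1/2)$, and in particular every minimax code, satisfies
\[
V(\theta)\ge V_R(\theta)\qquad\text{for all }\theta\in(0,1).
\]
\end{theorem}

\begin{proof}
Write $\alpha=\alpha_R$ and $\kappa=\kappa_R$. The first statement is \eqref{eq:HA} with $m=\lfloor\alpha n\rfloor$ and $\kappa_1=\kappa_2=\kappa$.

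For the converse, we show that the posterior of each source is close to a product distribution, and then evaluate \eqref{eq:J3}. For uniformly bounded arrays, write $u_i\approx u_i'$ if $\Eb|u-u'|\to0$. This relation is preserved by conditional expectations and by continuous maps.

\head{Structure of the Posterior} Use the $a_n$-copies of \eqref{eq:limit}. By hypothesis, every limit point of the average law of the eigenvalue pairs maximizes \eqref{eq:Gamma}. So for each terminal the average law of $\lambda_i$ converges to $\nu_R$, and $\Eb[r(\lambda)]\to R$. By \eqref{eq:rate},
\[
\Delta_n:=\Eb[r(\pi^2)]-\Eb[r(\lambda)]\to0 .
\]
Let $p$ be a polynomial. By \eqref{eq:strict}, both $r+\epsilon p$ and $r-\epsilon p$ are admissible for some $\epsilon>0$. Lemma~\ref{lem:spectral} then gives
\begin{equation}\label{eq:moments}
\big|\Eb[p(\pi^2)]-\Eb[p(\lambda)]\big|\le\Delta_n/\epsilon\to0 .
\end{equation}
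Hence the average law of $\pi_i^2$ also converges to $\nu_R$.

Let each terminal append a privately generated $a_n$-copy of its source to its description. This can only increase the Fisher information, at every $\rho$. From now on $T$ denotes the enlarged description of $X^n$; the argument for $Y^n$ is identical. Put $\mu_i=\E[X_i|T]$. Taking the trace of $\Id-\Sigma$ gives $\Eb[\mu^2]=\Eb[\lambda]$. Also $\mu_i=\E[\pi_i|T]$. So \eqref{eq:moments}, with $p(x)=x$, shows that
\[
\Eb[(\pi-\mu)^2]=\Eb[\pi^2]-\Eb[\mu^2]\to0 .
\]
With $\chi_i=\mathbf 1\{\mu_i^2>\kappa/2\}$, we obtain
\begin{equation}\label{eq:profile}
\mu_i^2\approx\kappa\chi_i,\qquad\Eb[\chi]\to\alpha,
\end{equation}
and
\[
\epsilon_n:=\frac1n\Big(\sum_iH(X_i|T)-H(X^n|T)\Big)=\Eb[r(\pi^2)]-\Eb[r(\mu^2)]\to0 .
\]

\head{Evaluation of $B$} The value $\theta=1/2$ is covered by Theorem~\ref{thm:minimax}. Fix $\theta\ne1/2$, put $t=|2\theta-1|$, and take $\rho_n'\to2\theta-1$ from \eqref{eq:vt}. Let $W^n$ now be a fresh $a$-copy with $a=\sqrt{|\rho_n'|}\to\sqrt t$. The quantities $G,\xi,K,\Sigma,\beta_i$ refer to this copy and the enlarged $T$. Below, $\xi_i$ is the $i$th coordinate of $\xi$.

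Since the copy is memoryless, $I(X^n;W^n|T)\le\sum_iI(X_i;W_i|T)$. Consequently,
\begin{equation}\label{eq:tc}
\sum_iH(X_i|T,W_i)-H(X^n|T,W^n)\le n\epsilon_n .
\end{equation}
The left side equals $\sum_iI(X_i;X^{i-1},W^n|T,W_i)$. Pinsker's inequality therefore gives $\E[X_i|T,X^{i-1},W^n]\approx\E[X_i|T,W_i]$, that is,
\begin{equation}\label{eq:mobius}
\frac{\beta_i+aW_i}{1+a\beta_iW_i}\approx\frac{\mu_i+aW_i}{1+a\mu_iW_i}.
\end{equation}
The map $x\mapsto(x+aW_i)/(1+axW_i)$ has derivative at least $(1-a^2)/4$ on $[-1,1]$. Thus $\beta_i\approx\mu_i$, and
\begin{equation}\label{eq:B}
B(a)\to\alpha\kappa .
\end{equation}

\head{Diagonal of $K$} Taking conditional expectations in \eqref{eq:mobius} given $(T,W^n)$ shows that
\[
\xi_i\approx z_i:=\frac{(1-a^2)\mu_i}{1+a\mu_iW_i}.
\]
Set $\sigma=(1-a^2)^2\kappa/(1-a^2\kappa)$ and $c=2a(1-a^2)\kappa/(1-a^2\kappa)$. The two values of $z_i$ at $\mu_i=\pm\sqrt\kappa$ have product $-\sigma$ and sum $-cW_i$. Hence $z_i^2=\sigma\chi_i-cW_iz_i$ whenever $\mu_i^2\in\{0,\kappa\}$. By \eqref{eq:profile},
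\[
\xi_i^2\approx\sigma\chi_i-cW_i\xi_i .
\]
As $\E[\xi_i|G]=0$, we get $K_{ii}\approx\sigma\E[\chi_i|G]$. Using $\E[\chi_i|G]^2\le\E[\chi_i|G]$,
\begin{equation}\label{eq:diag}
\frac1n\sum_i\E K_{ii}^2\le\alpha\sigma^2+o(1).
\end{equation}

\head{Off-Diagonal of $K$} Let $O$ be $K$ with its diagonal set to zero. Both $K$ and its diagonal part lie between $0$ and $\Id$, so $O$ has operator norm at most $1$. With $e=X^n-\E[X^n|T,W^n]$,
\[
\E\tr O^2=\E\tr OK=-\E\tr O\Sigma=-\E[e^\top Oe].
\]
Given $(T,W^n)$, let $\tilde X^n$ have independent coordinates with the same marginals as $X^n$. The divergence of the conditional law of $X^n$ from that of $\tilde X^n$ has average $\sum_iH(X_i|T,W^n)-H(X^n|T,W^n)$. By \eqref{eq:tc}, this is at most $n\epsilon_n$. Marton's inequality and Jensen's inequality give a coupling with $\E\|X^n-\tilde X^n\|^2\le4n\sqrt{\epsilon_n}$.

Put $\tilde e=\tilde X^n-\E[X^n|T,W^n]$. The matrix $O$ is a function of $G$ and has zero diagonal, so $\E[\tilde e^\top O\tilde e]=0$. Since $\E\|e+\tilde e\|^2\le4n$,
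\[
\E\tr O^2\le\E\big[\|e-\tilde e\|\,\|e+\tilde e\|\big]\le4n\epsilon_n^{1/4}.
\]
Together with \eqref{eq:diag}, this yields
\begin{equation}\label{eq:F}
\limsup_nF(a)\le\frac{\alpha\kappa^2(1-t)^4}{(1-t\kappa)^2}.
\end{equation}

\head{Choice of Weights} Let $x_0=(1-t\kappa)^2/\kappa^2$, $x_1=t(1-t)/\kappa$, and $w_k=x_k/(x_0+2x_1)$. Substituting \eqref{eq:B} and \eqref{eq:F}, for both terminals, into \eqref{eq:J3} gives
\[
\limsup_n\frac{J_n(\rho_n')}n\le\alpha\Big(\frac{w_0^2}{x_0}+\frac{2w_1^2}{x_1}\Big)=\frac{\alpha}{x_0+2x_1}=\frac{\alpha\kappa^2}{1-t^2(2\kappa-\kappa^2)}.
\]
The right side is $1/(4V_R(\theta))$, so \eqref{eq:vt} completes the proof.
\end{proof}

\subsection{Step 5: The Price of Centralized Performance}
We have $V_R(\theta)>\theta(1-\theta)$ for every $\theta$. So at equal rates below one bit, a minimax code never attains the centralized variance. We now determine how far from minimax a code must be in order to attain it.

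\begin{theorem}\label{thm:price}
Suppose $(2\theta_0-1)^2\le\kappa^*$, which holds for $0.005\le\theta_0\le0.995$, and let $h(\theta_0)<R<1$. Among codes of rates $(R,R)$ with $V(\theta_0)\le\theta_0(1-\theta_0)$, the smallest value of $\bar V$ is
\[
\frac{1-h(\theta_0)}{4\,(R-h(\theta_0))}.
\]
\end{theorem}

\begin{proof}
Put $t=|2\theta_0-1|$ and $\alpha=(R-h(\theta_0))/(1-h(\theta_0))$.

\head{Converse} By \eqref{eq:vt} and \eqref{eq:J1}, there are $t_n\to t$ with $B_j(t_n)\to1$ for both terminals. Let $T$ be the seed and message of terminal 1, and let $\tilde Y^n$ be a $t_n$-copy of $X^n$. With $\beta_i$ defined for this copy,
\[
H(X^n|T,\tilde Y^n)\le\sum_iH(X_i|T,X^{i-1},\tilde Y_{i+1}^n)=n\big(1-\Eb[r(\beta^2)]\big)=o(n).
\]
Let $W^n$ be the $a_n$-copy used in \eqref{eq:limit}, with noise independent of that of $\tilde Y^n$. Let $G,\Sigma,\lambda_i$ refer to $W^n$. By \eqref{eq:rate} and the Markov chain $(T,W^n)-X^n-\tilde Y^n$,
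\begin{align*}
nR+o(n)\ge I(X^n;T,W^n)&=I(X^n;T,W^n|\tilde Y^n)+I(\tilde Y^n;T,W^n)\\
&\ge nh(\theta_0)-o(n)+I(\tilde Y^n;T,W^n).
\end{align*}
Given $G$, the error covariance of $\E[\tilde Y^n|T,W^n]$ is $t_n^2\Sigma+(1-t_n^2)\Id$. Lemma~\ref{lem:spectral}, applied to $\tilde Y^n$, gives $I(\tilde Y^n;T,W^n)\ge n\Eb[r(t_n^2\lambda)]$. Hence
\[
\limsup_n\Eb[r(t^2\lambda)]\le R-h(\theta_0).
\]
The function $r(x)/x^2$ decreases on $(0,\kappa^*]$, and $t^2\le\kappa^*$. So $r(t^2\lambda)\ge\lambda^2r(t^2)=\lambda^2(1-h(\theta_0))$, and $\limsup_n\Eb[\lambda^2]\le\alpha$. The same holds for terminal 2. Now \eqref{eq:limit} and the Cauchy-Schwarz inequality give $\bar V\ge V(1/2)\ge1/(4\alpha)$.

\head{Encoding} By symmetry, assume $\theta_0<1/2$. The indicator $Z_i=\mathbf 1\{X_i=Y_i\}$ is the modulo-two sum of the bits $\mathbf 1\{X_i=1\}$ and $\mathbf 1\{Y_i=-1\}$. Let $\delta=n^{-1/4}$. The terminals send $\lceil n^{3/4}\rceil$ pilot samples and $\lceil\alpha n\rceil$ further samples uncompressed. On the remaining $m$ samples they proceed as in \cite{km,el}: both apply the same uniformly random binary linear map, with $\lceil mh(\theta_0+3\delta)+\sqrt n\rceil$ outputs, to their bits. The rate is $\alpha+(1-\alpha)h(\theta_0)=R$.

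\head{Decoding} Suppose the pilot average of $Z_i$ is at most $\theta_0+\delta$. Then the fusion center adds the two syndromes, finds the lightest word with that syndrome, and outputs the average of $Z_i$ over all non-pilot samples. Otherwise it outputs the average over the $\lceil\alpha n\rceil$ uncompressed samples.

\head{Error Analysis} A word of weight at most $m(\theta_0+3\delta)$ is decoded incorrectly with probability at most $2^{-\sqrt n}$, by the union bound. If $\theta\le\theta_0+2\delta$, a larger weight has probability $o(1/n)$, by Hoeffding's inequality. If $\theta>\theta_0+2\delta$, decoding is attempted with probability $o(1/n)$. Decoding errors are therefore negligible, uniformly in $\theta$.

Apart from these errors, the output is one of two sample means, selected by an independent pilot. Both have variance at most $1/(4\alpha n)$, so $\bar V\le1/(4\alpha)$. For $\theta\le\theta_0+\delta/2$, the mean of $n-o(n)$ samples is selected with probability $1-o(1/n)$. Thus $V(\theta)=\theta(1-\theta)$ for all $\theta\le\theta_0$.
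\end{proof}

\emph{Remark:} The codes of this section can be made deterministic, as in \cite{el}. In Theorem~\ref{thm:price}, fix a linear map for which the error probabilities, summed over the relevant weights, total at most $(n+1)2^{-\sqrt n}$. In Step 1, the two terminals use independent seeds. The risk depends only on the first two moments of $\hat\theta$ given $\sum_iX_iY_i$, which are $2n+2$ numbers. Carath\'eodory's theorem, applied to each seed in turn, reduces that seed to $2n+3$ values. A terminal can generate such a seed, up to total variation $O(n2^{-\sqrt n})$, from its own separate set of $\lceil\sqrt n\rceil$ spare samples, and can send it in $O(\log n)$ bits.

\section{Extension}\label{sec:general}
Now let $L\ge2$ terminals observe the components of i.i.d.\ samples from an \emph{arbitrary} PMF $P$ on $\mathbb Z_{M_1}\times\dots\times\mathbb Z_{M_L}$, where $M_\ell\ge2$. Codes and rates are defined as before, and the fusion center estimates all of $P$. Define
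\[
\mathcal V(R_1,\dots,R_L)=\inf_{\text{codes}}\ \limsup_{n\to\infty}\ \sup_P\ n\,\E_P\sum_x\big(\hat P(x)-P(x)\big)^2 .
\]
For $b\in[0,1]$, let $p_b$ be the mixture of the point mass at $0\in\mathbb Z_M$, with weight $b$, and the uniform PMF, with weight $1-b$. Put $s_M(\kappa)=\log M-H(p_{\sqrt\kappa})$, and let $r_M$ be the lower convex envelope of $s_M$ on $[0,1]$. Note that $r_2=r$.

\begin{lemma}\label{lem:M}
The function $r_M$ is admissible. Every PMF $p$ on $\mathbb Z_M$ satisfies
\[
\log M-H(p)\ge r_M\Big(\frac{M\|p\|^2-1}{M-1}\Big).
\]
\end{lemma}

\begin{proof}
The inequality follows from the known bound on entropy in terms of $\|p\|^2$ \cite{ht}, for which we include a short proof. Write the argument of $r_M$ as $b^2$, so that $\|p\|=\|p_b\|$. The cases $b=0,1$ are immediate. Otherwise let $u>q$ be the two values taken by $p_b$. No entry of $p$ exceeds $u$, because $x^2+(1-x)^2/(M-1)$ increases for $x\ge1/M$.

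Let $\omega$ be the quadratic that agrees with $x\log x$ at $u$ and is tangent to it at $q$. The third derivative of $x\log x$ is negative, so the interpolation remainder shows that $x\log x\ge\omega(x)$ on $[0,u]$. The sums of $\omega$ over the entries of $p$ and of $p_b$ are equal. Hence $H(p)\le H(p_b)$, which proves the inequality.

For admissibility, put $b=\sqrt\kappa$ and $y=Mb/(1+(M-1)b)$. Differentiation shows that $(1-\kappa)s_M'(\kappa)$ is a positive constant times $b^{-1}(1-b^2)\ln\frac1{1-y}$. The derivative of this expression in $b$ is nonpositive exactly when
\[
\frac1y\ln\frac1{1-y}\ge\frac{1+b}{1+b^2}.
\]
This holds because the left side is at least $1+y/2\ge1+b/(1+b)$, while the right side is $1+b(1-b)/(1+b^2)$. So $(1-\kappa)s_M'(\kappa)$ is nonincreasing.

The envelope $r_M$ is continuous, convex and nondecreasing. In $(0,1)$ it is tangent to $s_M$ at contact points and locally affine elsewhere, so it is continuously differentiable. Take $0<\kappa<\kappa'<1$. If $r_M'(\kappa)=r_M'(\kappa')$, the required monotonicity is clear. Otherwise, let $x$ be the last point with slope $r_M'(\kappa)$, and $x'$ the first point with slope $r_M'(\kappa')$. These are contact points with $\kappa\le x<x'\le\kappa'$. Therefore
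\[
(1-\kappa)r_M'(\kappa)\ge(1-x)s_M'(x)\ge(1-x')s_M'(x')\ge(1-\kappa')r_M'(\kappa').\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:general}
Let $N=\prod_\ell M_\ell$, and let $m_S=\prod_{\ell\in S}(M_\ell-1)$ for $S\subseteq\{1,\dots,L\}$. For all positive rates,
\[
\mathcal V(R_1,\dots,R_L)=\frac1N\bigg[\sum_{\ell=1}^L(M_\ell-1)+\min\sum_{|S|\ge2}\frac{m_S}{\E\prod_{\ell\in S}\kappa_\ell}\bigg],
\]
where the minimum is over random vectors $(\kappa_1,\dots,\kappa_L)\in[0,1]^L$ with $\E r_{M_\ell}(\kappa_\ell)\le R_\ell$ for every $\ell$.
\end{theorem}

\begin{proof}
For each $\ell$, choose real functions $\varphi_{\ell,0}=1,\varphi_{\ell,1},\dots,\varphi_{\ell,M_\ell-1}$ that are orthonormal under the uniform PMF. The vector
\[
\Phi_\ell(x)=(M_\ell-1)^{-1/2}\big(\varphi_{\ell,j}(x)\big)_{j\ge1}
\]
has norm one for every $x$. Moreover, $\|\E_p\Phi_\ell\|^2=(M_\ell\|p\|^2-1)/(M_\ell-1)$. For a multi-index $\mathbf j$, let $\varphi_{\mathbf j}=\prod_\ell\varphi_{\ell,j_\ell}$ and $c_{\mathbf j}=\E_P\varphi_{\mathbf j}$. Then $NP=\sum_{\mathbf j}c_{\mathbf j}\varphi_{\mathbf j}$, and the loss equals $N^{-1}\sum_{\mathbf j}(\hat c_{\mathbf j}-c_{\mathbf j})^2$. Exactly $m_S$ multi-indices have support $S$.

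\head{Encoding} Take a finitely supported minimizer. Assign its atoms $(\kappa_{1i},\dots,\kappa_{Li})$ to the samples $i$ in the corresponding proportions. By the definition of the envelope, there are random variables $b_{\ell i}$, each with at most two values, such that
\[
\E b_{\ell i}^2=\kappa_{\ell i},\qquad\E s_{M_\ell}(b_{\ell i}^2)=r_{M_\ell}(\kappa_{\ell i}).
\]
Draw them independently from the seed, with one fixed law for each atom and terminal. Then draw independent noise symbols with laws $p_{b_{\ell i}}$.

Terminal $\ell$ uses the covering of Step 1 in $\mathbb Z_{M_\ell}^n$. Its set $\mathcal T$ consists of the words that have the same joint type with $(b_{\ell i})_i$ as its noise word. A uniform element of this random set has the law of the noise word. So the fusion center obtains $U_{\ell i}$, equal to $X_{\ell i}$ plus independent noise of law $p_{b_{\ell i}}$. By Hoeffding's inequality and the size of a type class, $nR_\ell+o(n)$ bits suffice except with probability $o(1/n)$. In the exceptional case the fusion center outputs a fixed PMF. Each terminal also sends the type of its own observations.

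\head{Estimation} The types estimate the coefficients with support $\{\ell\}$ with total variance at most $(M_\ell-1)/n$. For a support $S$ with $|S|\ge2$, use
\[
\hat c_{\mathbf j}=\frac{\sum_i\prod_{\ell\in S}b_{\ell i}\,\varphi_{\ell,j_\ell}(U_{\ell i})}{\sum_i\prod_{\ell\in S}\kappa_{\ell i}}.
\]
This is unbiased, because $\E[\varphi_{\ell,j}(U_{\ell i})|X_{\ell i},b_{\ell i}]=b_{\ell i}\varphi_{\ell,j}(X_{\ell i})$ for $j\ge1$. The summands are independent and $\|\Phi_\ell\|=1$. So for every $P$, the variances for support $S$ add up to at most $m_S/\sum_i\prod_{\ell\in S}\kappa_{\ell i}$. Projecting onto the set of PMFs does not increase the loss. This proves achievability.

\head{Converse, Rates} Give the coefficients $c_{\mathbf j}$, $\mathbf j\ne0$, independent van Trees priors on $[-n^{-1/4},n^{-1/4}]$. Then $NP\ge1-\epsilon$ for some $\epsilon=O(n^{-1/4})$. Thus $P$ is a mixture in which the uniform PMF has weight $1-\epsilon$. Let $A$ be the set of samples drawn from the uniform component. Let $G$ consist of $Q$, $A$ and all samples outside $A$. Given $G$, the terminals are independent. (A related reduction by common randomness is used in \cite{hlps}.)

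Let $T_\ell$ be the message of terminal $\ell$. For $i,k\in A$, put
\[
\mu_{\ell i}=\E[\Phi_\ell(X_{\ell i})|T_\ell,G],\qquad (K_\ell)_{ik}=\E[\langle\mu_{\ell i},\mu_{\ell k}\rangle|G].
\]
Then $0\preceq K_\ell\preceq\Id$, and $\Id-K_\ell$ is the matrix $\Sigma$ of Lemma~\ref{lem:spectral} given $G$. List the eigenvalues $\lambda_i^{(\ell)}$ of $K_\ell$ in decreasing order, padded with zeros to length $n$. The chain rule, followed by Lemmas~\ref{lem:M} and \ref{lem:spectral}, gives for every value of $G$
\begin{equation}\label{eq:rateM}
\sum_ir_{M_\ell}(\lambda_i^{(\ell)})\le\log\|g_\ell\| .
\end{equation}

\head{Converse, Fisher Information} The score of sample $i$ for $c_{\mathbf j}$ is $\varphi_{\mathbf j}/(NP)$. This is the conditional mean of $\mathbf 1\{i\in A\}\varphi_{\mathbf j}/(1-\epsilon)$ given the sample. Let $J_{\mathbf j}$ be the Fisher information of the messages about $c_{\mathbf j}$. Conditioning on $G$ as in Lemma~\ref{lem:fisher}, and using the independence of the terminals, we obtain
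\begin{equation}\label{eq:JS}
\frac1{m_S}\sum_{\mathbf j\text{ with support }S}J_{\mathbf j}\le\frac1{(1-\epsilon)^2}\,\E\sum_{i,k\in A}\prod_{\ell\in S}(K_\ell)_{ik}.
\end{equation}
For $|S|=1$, the double sum is at most $n$. For $|S|\ge2$, we claim that
\begin{equation}\label{eq:schur}
\sum_{i,k}\prod_{\ell\in S}(K_\ell)_{ik}\le\sum_i\prod_{\ell\in S}\lambda_i^{(\ell)}.
\end{equation}
Write $K_\ell=\int_0^1\Pi_\ell(u)\,du$, where $\Pi_\ell(u)$ projects onto the eigenvectors with eigenvalue above $u$. Fix thresholds $u_\ell$ and replace each $K_\ell$ by $\Pi_\ell(u_\ell)$. For any $\ell\in S$, the left side of \eqref{eq:schur} then equals $\tr\Pi_\ell(u_\ell)D$, where $D$ is the entrywise product of the other projections. The matrix $D$ is a principal submatrix of their tensor product, so $D\preceq\Id$. The left side is therefore at most
\[
\min_{\ell\in S}\operatorname{rank}\Pi_\ell(u_\ell)=\#\{i:\lambda_i^{(\ell)}>u_\ell\text{ for all }\ell\in S\}.
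\]
Integrating over the thresholds proves \eqref{eq:schur}.

Finally, let $(\kappa_\ell)_\ell$ have the average law of $(\lambda_i^{(\ell)})_\ell$, averaged also over the prior. Apply the van Trees inequality to each coefficient, and use \eqref{eq:JS}, \eqref{eq:schur} and the convexity of $1/x$. For $|S|\ge2$, the Bayes errors of the coefficients with support $S$ add up to at least
\[
\frac{m_S}{n(1-\epsilon)^{-2}\,\E\prod_{\ell\in S}\kappa_\ell+\pi^2\sqrt n}.
\]
For $|S|=1$, the same bound holds with the expectation replaced by $1$. By \eqref{eq:rateM}, every weak limit point of the law of $(\kappa_\ell)_\ell$ satisfies the rate constraints. Passing to such a limit proves the converse.
\end{proof}

\section{Numerical Results}\label{sec:numerical}
Table~\ref{tab} evaluates the formulas for binary symmetric sources at equal rates. The parameter values $0.05$ and $0.9$ are those used in \cite{el}.

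\begin{table}[htb]
\centering
\begin{tabular}{l|c|c|c|c}
Rate $R$ per terminal & 0.10 & 0.25 & 0.50 & 0.75\\ \hline\hline
Han-Amari code on all samples & 13.6 & 2.35 & 0.676 & 0.354\\
$nR$ uncompressed samples & 2.500 & 1.000 & 0.500 & 0.333\\
Minimax code (Theorem~\ref{thm:minimax}) & 2.484 & 0.994 & 0.497 & 0.331\\
Best code with centralized performance at $\theta_0=0.05$ & -- & -- & 0.835 & 0.385\\
Best code with centralized performance at $\theta_0=0.9$ & -- & -- & 4.28 & 0.472
\end{tabular}
\caption{Worst-case variance index $\bar V$. A dash means $R<h(\theta_0)$.}
\label{tab}
\end{table}

For $R\le R^*$ we have $\Gamma(R,R)\approx1.0063R$. Sending a subsample uncompressed is therefore not minimax, but no code improves on its worst case by as much as $0.7\%$. Quantizing all samples, in contrast, loses an unbounded factor as $R\to0$. If the second source is available in full, then $\Gamma(R,1)=r^{-1}(R)$, which is about $1.386R$ at low rates. A converse that reveals one source to the fusion center thus cannot be tight at low equal rates.

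To illustrate Theorems~\ref{thm:curve} and \ref{thm:price}, take $R=0.5$. At $\theta=0.05$, the best minimax code has variance index $0.0945$, against the centralized value $0.0475$. Closing this gap raises the best possible worst-case index from $0.497$ to $0.835$.

\section{Conclusion}\label{sec:conclusion}
Symmetric quantization with time sharing is asymptotically minimax, both for the parameter of a binary symmetric source and for an unrestricted joint PMF under squared Euclidean loss. For the binary source at equal rates, we have found the best variance curve of a minimax code. We have also found the exact worst-case cost of the K\"orner-Marton gain when $(2\theta_0-1)^2\le\kappa^*$. We have not determined this cost for the remaining extreme values of $\theta_0$. Nor have we determined the least variance of a two-encoder code designed for a single value $\theta\ne1/2$ at rates below $h(\theta)$.

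\begin{thebibliography}{99}
\bibitem{berger} T. Berger, ``Decentralized estimation and decision theory,'' IEEE Seven Springs Workshop on Information Theory, 1979.
\bibitem{zb} Z. Zhang and T. Berger, ``Estimation via compressed information,'' \emph{IEEE Trans. Inf. Theory}, vol. 34, 1988.
\bibitem{survey} T. S. Han and S. Amari, ``Statistical inference under multiterminal data compression,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, 1998.
\bibitem{ha} T. S. Han and S. Amari, ``Parameter estimation with multiterminal data compression,'' \emph{IEEE Trans. Inf. Theory}, vol. 41, 1995.
\bibitem{el} M. El Gamal and L. Lai, ``Are Slepian-Wolf rates necessary for distributed parameter estimation?'' arXiv:1508.02765, 2015.
\bibitem{el2} M. El Gamal and L. Lai, ``On rate requirements for achieving the centralized performance in distributed estimation,'' \emph{IEEE Trans. Signal Process.}, vol. 65, 2017.
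\bibitem{km} J. K\"orner and K. Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, 1979.
\bibitem{amari} S. Amari, ``On optimal data compression in multiterminal statistical inference,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{ab} R. Ahlswede and M. V. Burnashev, ``On minimax estimation in the presence of side information about remote data,'' \emph{Ann. Statist.}, vol. 18, 1990.
\bibitem{hlps} U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, ``Communication complexity of estimating correlations,'' in \emph{Proc. ACM STOC}, 2019; arXiv:1901.09100.
\bibitem{cwy} J. Chen, S. Watanabe, and L. Yu, ``A sharp Fisher-information inequality for Boolean pairs: Proof of the Amari-Kobayashi conjecture,'' arXiv:2610.39355, 2026.
\bibitem{rya} M. R. Rahmani, M. H. Yassaee, and M. R. Aref, ``Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality,'' arXiv:2507.16953, 2025.
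\bibitem{op} O. Ordentlich and Y. Polyanskiy, ``Optimal quantization for matrix multiplication,'' arXiv:2410.13780, 2024.
\bibitem{gl} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er-Rao bound,'' \emph{Bernoulli}, vol. 1, 1995.
\bibitem{weyl} H. Weyl, ``Inequalities between the two kinds of eigenvalues of a linear transformation,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 35, 1949.
\bibitem{marton} K. Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol. 32, 1986.
\bibitem{kaspi} A. H. Kaspi, ``Two-way source coding with a fidelity criterion,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, 1985.
\bibitem{wyner} A. D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory}, vol. 21, 1975.
\bibitem{ht} P. Harremo\"es and F. Tops{\o}e, ``Inequalities between entropy and index of coincidence derived from information diagrams,'' \emph{IEEE Trans. Inf. Theory}, vol. 47, 2001.
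\end{thebibliography}

\end{document}
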